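\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Robust Partial Independent Component Analysis\\
in High Dimension: Minimax Rates for\\
Smooth Sources under Sparse Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent component analysis (ICA) usually starts by whitening the data,
which is impossible when the dimension $p$ exceeds the sample size $n$. In this
article we study how well one source can be extracted when a single row of the
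demixing matrix has at most $s$ nonzero entries, the other rows are arbitrary,
and a fraction $\eps$ of the sample is replaced adversarially. Suppose that
$s\le\sqrt p$ and that the sources share a non-Gaussian law with sub-Gaussian
tails and a Gaussian convolution factor. For large $p\ge n$, we prove that the
minimax interference-to-signal ratio, truncated at one, has the exact order
$\min\{1,\,s\log p/n+\sqrt{\log p/n}+\eps\}$. For $n^b\le p<n$ with $b>0$ fixed,
a known source law, and $\eps\le\sqrt{p/n}$, the last two terms are multiplied by
$\sqrt{p/n}$, up to a factor $\log^2(e/\eps)$ in the outlier term. The usual
sparse rate $s\log p/n$ is therefore unattainable in general, even if one
observed channel is a pure source. For $p\ge n$ the optimal rate is attained by
a divergence-based estimator that uses no prewhitening and is given only $s$.
Its bound needs no moments, and holds for every source law that is not
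infinitely divisible. When $p-2n\to\infty$, no estimator succeeds uniformly over
a total variation neighborhood of an infinitely divisible density. The results
concern statistical accuracy; our estimators are not computationally efficient.
\end{abstract}

\section{Introduction}

In independent component analysis (ICA), the observed vector $X\in\R^p$ is
modeled as
\begin{equation}\label{model}
X=AS+\mu ,
\end{equation}
where $A$ is nonsingular and the sources $S_1,\dots,S_p$ are independent. Every
row of $A^{-1}$ is a demixing vector, which recovers one source from $X$. The
customary procedure whitens $X$ and then estimates all the rows together by
searching over rotations.

Chen, Hung, Komori, Huang and Eguchi (2012) used the $\gamma$-divergence to make
both stages resistant to outliers. They closed with several open problems. One
is \textit{partial} robust ICA, in which only some of the sources are extracted.
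Another is the \textit{large-$p$-small-$n$} case, where prewhitening is unstable
and has to be avoided. We treat these two problems together for the extraction
of one source, and ask for the best accuracy that any method can reach.

Some structure is needed. Auddy and Yuan (2023) showed, under moment and
kurtosis conditions, that the minimax squared error per direction in full ICA is
of order $\min(1,p/n)$. We assume only that \textit{one} row of $A^{-1}$ is
sparse, that is, some source can be recovered from a few unknown channels.

Several lines of work are related. Heinonen and Virta (2025) combined sparse
demixing vectors with robust scatter matrices, and obtained convergence rates
for fixed $p$. Abrahamsen and Rigollet (2018) studied Gaussian sources with a
sparse mixing matrix. Wang and Drton (2020) allowed $p>n$ in causal discovery,
where every row of $A^{-1}$ is sparse and the matrix is triangular after
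permutation. Bickel, Kur and Nadler (2018) determined when projection pursuit,
sparse or not, finds spurious structure in Gaussian data. Efficient algorithms
are known for heavy-tailed sources (Anderson et al., 2015) and for adversarial
outliers (Jia, Kothari and Vempala, 2023), with sample sizes polynomial in $p$.
We are not aware of an earlier minimax rate for ICA with a sparse demixing
vector.

Experience with sparse regression suggests a squared error of order
$s\log p/n+\eps^2$, where $s$ is the sparsity and $\eps$ is the fraction of
outliers. This guess is wrong for ICA. Take smooth sub-Gaussian sources with a
common known law, $s\le\sqrt p$, $p$ at least a power of $n$, and
$\eps\le\sqrt{p/n}$. We show that the rate, truncated at one, is
\begin{equation}\label{rate}
\frac{s\log p}{n}+\sqrt{\min\Big(1,\frac pn\Big)}\,
\Big(\sqrt{\frac{\log p}{n}}+\eps\Big).
\end{equation}
The order is exact if $p\ge n$ or $\eps=0$. Otherwise the two bounds differ by a
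factor $\log^2(e/\eps)$ in the outlier term.

The first term of (\ref{rate}) is the cost of estimating a sparse vector. The
second is the cost of verifying that an output is pure, since other sparse
projections may each contain a source together with weak interference spread
over all the remaining sources. For $p\ll n$, purity is best checked through the
dependence between the output and the other channels. For $p\ge n$, the marginal
shape of the output is enough to attain the optimal rate. This leads to an
estimator that needs no prewhitening, no moments and no working density.

The second term has relatives in testing. The order $\min(\sqrt p/n,1/\sqrt n)$
is the squared detection radius of dense linear regression (Ingster, Tsybakov
and Verzelen, 2010), and $\eps\sqrt{p/n}$ occurs in robust mean testing (Canonne
et al., 2023). Here such terms enter an estimation problem with a sparse target.

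We use the following notation. The Euclidean and operator norms are both written
$\|\cdot\|$, and $\|Y\|_2=(EY^2)^{1/2}$ for a random variable $Y$. Total variation
and Kullback--Leibler divergence are $\TV$ and $\KL$. A vector is $s$-sparse if
at most $s$ of its entries are nonzero. Throughout, $p\ge2$, $1\le s\le p$,
$\eps,\eta\in[0,1]$, and
\[
\kappa=\sqrt{\min(1,p/n)},\qquad L=\log(np),\qquad \lambda=\eps\log(e/\eps),
\]
with $\lambda=0$ if $\eps=0$. Unless stated otherwise, the positive constants
$c,C$ and those implied by $\asymp$ depend only on the source law $P$.

Section~2 sets up the minimax problem and states the main theorem. Section~3
presents the two estimators, and Section~4 gives the lower bounds. Section~5
concludes. The proofs are collected in the Appendix.

\section{A minimax framework for partial ICA}

Let $P$ be a law on $\R$. The class $\mathcal M(P,\eta)$ consists of all models
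(\ref{model}) in which some row of $A^{-1}$ is $s$-sparse and the law of each
$S_k$ is within total variation $\eta$ of $P$. For $\eta=0$ all sources have law
$P$. For $\eta>0$ their laws may differ and need not have any moments.

A sample of $n$ independent copies of $X$ is drawn. An adversary, who knows the
model and the sample and may randomize, replaces at most $\eps n$ observations.
We observe the result $x_1,\dots,x_n$.

A vector $w$ produces the output $w^\top X=a^\top S+w^\top\mu$, where $a=A^\top w$.
Its performance index is the truncated interference-to-signal ratio
\[
\pi(a)=\min\Big\{1,\ \frac{\sum_k a_k^2}{\max_k a_k^2}-1\Big\},\qquad \pi(0)=1 .
\]
It vanishes exactly when the output is one of the sources, up to scale and
shift. Any source counts as a success, and the estimator need not be sparse. The
minimax risk is
\[
\cR(\eta,\eps)=\inf_{\widehat w}\ \sup\ E\,\pi(A^\top\widehat w),
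\]
where the supremum is over $\mathcal M(P,\eta)$ and over adversaries. We use two
conditions.
\begin{enumerate}
\item[(A)] $P$ is non-Gaussian, has a density, has mean 0 and variance 1, and
has sub-Gaussian tails: $\int e^{ty^2}dP(y)<\infty$ for some $t>0$.
\item[(B)] $P$ is the law of $U+\sigma G$, where $\sigma>0$ and $G$ is standard
normal and independent of $U$.
\end{enumerate}
Both hold for any nonconstant bounded signal plus Gaussian noise, after
standardization. The smoothness condition (B) is used only for lower bounds.

\begin{thm}\label{thm.main}
Assume (A) and (B). Let $p\ge p_0$, where $p_0$ is an absolute constant, let
$s\le\sqrt p$, and put
\[
\Psi(x)=\min\Big\{1,\ \frac{s\log p}{n}+\kappa\Big(\sqrt{\frac{\log p}{n}}+x\Big)\Big\}.
\]
\begin{enumerate}
\item[(i)] If $p\ge n$, then $\cR(0,\eps)\asymp\Psi(\eps)$.
\item[(ii)] If $p\ge 2n+2$, then $\cR(\eta,\eps)\asymp\Psi(\eta+\eps)$.
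\item[(iii)] If $n^b\le p<n$ for a fixed $b>0$, then $\cR(0,0)\asymp\Psi(0)$, and
\[
c\,\Psi(\eps)\le\cR(0,\eps)\le C\,\Psi\big(\eps\log^2(e/\eps)\big)
\qquad\text{for }0<\eps\le\kappa .
\]
Here the constants also depend on $b$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm.main} is obtained by combining the upper bounds of
Theorems~\ref{thm.shape} and~\ref{thm.small} with the lower bounds of
Theorems~\ref{thm.lower} and~\ref{thm.nbhd}(i). In each case $L\asymp\log p$.

\begin{rmk}\rm
Take $s=1$ and $\eps=\eta=0$, so that one observed channel is a pure source and
the sample is clean. When $\log p\le n$, the risk in Theorem~\ref{thm.main} is of
order $\sqrt{\min(n,p)\log p}/n$. For $p\ge n$, the amplitude of the interference
thus decays only as $(\log p/n)^{1/4}$.
\end{rmk}

\section{The inference procedures}

\subsection{Extraction without prewhitening}

Functionals of a random variable $Y$ below depend only on its law, and we apply
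them to laws as well. Let $\varphi_Y$ be the characteristic function of $Y$, let
$Y'$ be an independent copy, and let $\Phi$ be the standard normal law. Define
\[
d(Y,\widetilde Y)^2=\int|\varphi_Y-\varphi_{\widetilde Y}|^2\,d\Phi .
\]
Up to a constant, $d^2$ is the $\beta$-divergence with $\beta=1$ (Basu et al.,
1998) between the two laws after Gaussian smoothing. Clearly $d\le2\,\TV$. Let
$\Delta(Y)$ be the $d$-distance from $Y$ to the set of infinitely divisible laws.
We also need two measures of dispersion,
\[
V(Y)=E\min\{1,(Y-Y')^2\},\qquad K(Y)=-50\int_0^1\log|\varphi_Y(u)|^2\,du .
\]
The objective function and its maximum over scales are
\begin{equation}\label{objective}
\cL(Y)=\Delta(Y)\Big(\frac1{K(Y)}-1\Big)_+ ,\qquad Q(Y)=\sup_{t>0}\cL(tY),
\end{equation}
with $\cL=0$ if $K$ is $0$ or $\infty$. All these functionals are invariant under
shifts and changes of sign.

The form (\ref{objective}) follows the recipe of Huber (1985), who builds
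projection indices by dividing a subadditive functional by a superadditive one;
see also Donoho (1981). The compound Poisson approximation of Le Cam (1965)
keeps the ratio bounded. What the minimax problem requires is the linear margin
in part (d) below.

\begin{prop}\label{prop}
There is an absolute constant $C_1\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] $V\le\min(1,K)\le200V$ and $\cL\le C_1\min(1,K)$.
\item[(b)] $|\cL(Y)^2-\cL(\widetilde Y)^2|\le C_1d(Y,\widetilde Y)$. Hence
$|Q(Y)^2-Q(\widetilde Y)^2|\le2C_1\TV(Y,\widetilde Y)$.
\item[(c)] $Q(Y)>0$ if $Y$ is not infinitely divisible.
\item[(d)] Let $Y=\sum_ka_kS_k$, let $j$ maximize $K(a_jS_j)$, and let
$R=Y-a_jS_j$. Then
\[
\cL(Y)\le\big[1-\min\{1,K(R)\}\big]\max_kQ(S_k).
\]
\end{enumerate}
\end{prop}

Let $\widehat P_w$ be the empirical law of $w^\top x_1,\dots,w^\top x_n$. Our first
estimator is any $s$-sparse $\widehat w$ such that
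\begin{equation}\label{est1}
\cL(\widehat P_{\widehat w})^2\ \ge\ \sup_{w\ s\text{-sparse}}\cL(\widehat P_w)^2-\frac1n .
\end{equation}
There is no constraint on the length of $w$, because $\cL$ selects the scale
itself. The only input besides the data is $s$. In both of our procedures, a
measurable choice is obtained by searching over rational vectors.

\begin{thm}\label{thm.shape}
Assume model (\ref{model}) with arbitrary source laws, and let
$q=\max_kQ(S_k)$. Suppose that, for some $q_0,v_0,t_0\in(0,1]$ and
$\vartheta\ge0$,
\begin{enumerate}
\item[(C)] $q\ge q_0$, and some source with $Q^2\ge q^2-\vartheta$ has an
$s$-sparse demixing vector;
\item[(D)] $V(S_k)\ge v_0$ and $V(t_0S_k)\le q_0/(1000C_1)$ for all $k$.
\end{enumerate}
Then the estimator (\ref{est1}) satisfies
\[
E\,\pi(A^\top\widehat w)\le C\Big(\vartheta+\eps+\sqrt{\frac Ln}+\frac{sL}{n}\Big),
\]
where $C$ depends only on $q_0,v_0,t_0$. In particular, for every law $P$ that is
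not infinitely divisible, its risk over $\mathcal M(P,\eta)$ is at most
$C(\eta+\eps+\sqrt{L/n}+sL/n)$, with $C$ depending only on $P$.
\end{thm}

Condition (D) puts the sources on a common scale, which is needed for $\pi$ to
be meaningful. Condition (C) asks that the sparsely demixable source have nearly
the largest index. Neither restricts the condition number of $A$. Note that $s$
does not appear under the square root. A global uniform deviation bound would
give only $\sqrt{sL/n}$, so the proof has to localize around each source.

\subsection{A sharper procedure for small $p/n$}

When $p/n$ is small, the other channels carry useful information about purity.
The second procedure uses it. It assumes (A) and is given $P$, $s$ and $\eps$.

Let $S_0\sim P$. Choose a smooth compactly supported function $\psi$ with
\[
E\psi(S_0)=E\{S_0\psi(S_0)\}=0,\qquad E\psi'(S_0)=1 .
\]
Such a function exists. Otherwise there would be constants $\alpha_0,\alpha_1$
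with $E\psi'(S_0)=E\{(\alpha_0+\alpha_1S_0)\psi(S_0)\}$ for all test functions
$\psi$, and this equation forces $P$ to be Gaussian. Next, let
$\chi(y)=(\sin uy,\cos uy)^\top-E(\sin uS_0,\cos uS_0)^\top$. The matrix with
columns $E\chi'(S_0)$ and $E\{S_0\chi'(S_0)\}$ has determinant $-u^3+o(u^3)$. Fix
a small $u>0$ for which it is nonsingular.

Write $\bar x_i=(1,x_i^\top)^\top$ and $\theta=(w_0,w^\top)^\top$. Fix three disjoint
sets of indices $I_0,I_1,I_2$, each of size $n'=\lfloor n/3\rfloor$. For
$I\subset\{1,\dots,n\}$, put
\[
\Sigma_I=\frac1{n'}\sum_{i\in I\cap I_0}\bar x_i\bar x_i^\top,\qquad
f_{l,I}(\theta)=\frac1{n'}\sum_{i\in I\cap I_l}
\begin{pmatrix}\psi(\theta^\top\bar x_i)\,\bar x_i\\ \chi(\theta^\top\bar x_i)\end{pmatrix},
\quad l=1,2,
\]
and $T_I(\theta)=f_{1,I}(\theta)^\top{\rm diag}(\Sigma_I^{+},1,1)f_{2,I}(\theta)$,
where $+$ denotes the Moore--Penrose inverse. With
$n_\eps=\lfloor\eps n\rfloor$, the robust version of this statistic is
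\[
\widehat T(\theta)=\min_{|I|=n-n_\eps}\ \max_{I'\subset I,\ |I'|=n-2n_\eps}T_{I'}(\theta).
\]
The procedure uses a small constant $\tau>0$, which depends only on $P$.

\medskip\hrule
\begin{enumerate}\itemsep=0pt
\item Keep those $\theta$ with $s$-sparse $w$ for which the empirical law of
$\{\theta^\top\bar x_i\}_{i=1}^n$ is within Kolmogorov distance $\tau$ of $P$.
\item Among them, choose $\widehat\theta$ minimizing $\widehat T$ up to $1/n$.
Output its part $\widehat w$, or $0$ if no $\theta$ was kept.
\end{enumerate}
\hrule\medskip

\begin{thm}\label{thm.small}
Under (A), for all $n,p,s,\eps$,
\[
\cR(0,\eps)\le C\Big\{\frac{sL}{n}+\kappa\Big(\sqrt{\frac Ln}+\lambda\Big)+\lambda^2\Big\}.
\]
The above procedure attains this bound when $p+sL\le c_0n$ and $\eps\le c_0$,
where $c_0>0$ depends only on $P$.
\end{thm}

\section{Lower bounds}

The following bounds apply to all estimators, including those that know $P$.

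\begin{thm}\label{thm.lower}
Assume (A) and (B). If $p\ge p_0$, $s\le\sqrt p$ and $\eps\le\kappa$, then
$\cR(0,\eps)\ge c\,\Psi(\eps)$. This remains true if the condition number of $A$
is required to be below a sufficiently large absolute constant.
\end{thm}

The difficulty in proving Theorem~\ref{thm.lower} is that the estimator may
return any of the $p$ sources, so all of them must be hidden at once. We split
the sources into two blocks and mix each block into the other by a random shear.
The determinant stays equal to one, and each shear has a Gaussian posterior when
the other is revealed.

Once $p>2n$, uncertainty about the source laws causes an error that no sample
size removes.

\begin{thm}\label{thm.nbhd}
Let $s\ge1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] Under (A) and (B), $\cR(\eta,0)\ge c\eta$ whenever $p\ge2n+2$.
\item[(ii)] If $P$ is infinitely divisible and has a density, then
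$\cR(\eta,0)\ge1-C/(p-2n)$ whenever $p>2n$, where $C$ depends only on $P$ and
$\eta$.
\end{enumerate}
\end{thm}

\begin{rmk}\rm
Part (ii) shows that, among laws with densities, the last assertion of
Theorem~\ref{thm.shape} covers every law for which such a bound can hold. The two
source laws simulated by Chen et al.\ (2012) fall on opposite sides: the uniform
law is not infinitely divisible, while Student's $t$ is (Grosswald, 1976).
Unlike Theorem~\ref{thm.lower}, Theorem~\ref{thm.nbhd} uses ill-conditioned mixing
matrices, and part (ii) uses sources with rare large spikes. It makes no claim
about sources whose law is exactly $t$.
\end{rmk}

\section{Conclusions}

One source can be extracted robustly, without prewhitening, from a sample of
size of order $s\log p$. This holds if one demixing vector is $s$-sparse and the
source laws are sufficiently close to a law that is not infinitely divisible.
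Under the conditions of Theorem~\ref{thm.main}, the optimal accuracy is given by
(\ref{rate}). For small $s$, it is limited by the difficulty of verifying purity
rather than that of estimating the vector.

Several questions remain. Both estimators rely on exhaustive search, and their
constants have not been optimized, so efficient algorithms with the same rates
are still needed. For $p\ll n$, we have not removed the logarithmic gap in $\eps$
or the need to know $P$. Sources with discontinuous densities are covered by the
upper bounds, but may allow faster rates.

\appendix
\section*{Appendix}

\subsection*{A.1\quad Proof of Proposition~\ref{prop}}

(a) Let $b=\int_0^1(1-|\varphi_Y|^2)\,du=E\{1-\sin(Y-Y')/(Y-Y')\}$. We have
$1-\sin y/y\ge\min(1,y^2)/7$, and $1-\cos uy\le2\min(1,y^2)$ for $|u|\le1$. Thus
\begin{equation}\label{bV}
V/7\le b\le\sup_{0\le u\le1}\{1-|\varphi_Y(u)|^2\}\le2V .
\end{equation}
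It follows that $K\ge50b\ge V$. If $b\le1/28$, then $|\varphi_Y|^2\ge1/2$ on
$[0,1]$, so $K\le100b\le200V$. Otherwise $V\ge1/56$. This proves the first
assertion.

Shift $Y$ so that $y\mapsto Ee^{-(Y-y)^2/2}$ is maximal at $0$. Then
$E(Ye^{-Y^2/2})=0$ and
\[
E(1-e^{-Y^2/2})\le E(1-e^{-(Y-Y')^2/2})\le V .
\]
Considering $|y|\le1$ and $|y|>1$ separately gives
\[
|e^{iuy}-1-iuye^{-y^2/2}|\le C(1+u^2)(1-e^{-y^2/2}),
\]
so $|\varphi_Y(u)-1|\le C(1+u^2)V$. Now $\exp(\varphi_Y-1)$ is a compound Poisson
characteristic function, and $|e^z-1-z|\le|z|^2/2$ when ${\rm Re}\,z\le0$. Hence,
with $x=\min(1,K)$,
\begin{equation}\label{quad}
\Delta\le CV^2\le Cx^2,\qquad \cL\le Cx .
\end{equation}

(b) Mark the quantities of $\widetilde Y$ by a tilde, and write
$d=d(Y,\widetilde Y)$. Then $|\Delta-\widetilde\Delta|\le d$ and
$|b-\widetilde b|\le Cd$. We claim that $|x-\widetilde x|\le Cd$. If both $b$ and
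$\widetilde b$ are at most $1/28$, this holds because the logarithm is Lipschitz
on $[1/2,1]$. If both are at least $1/50$, then $x=\widetilde x=1$. In the
remaining case $|b-\widetilde b|\ge1/28-1/50$, so $d\ge c$. The claim follows.

Assume $\widetilde x\le x$. If $\widetilde x\le x/2$, then $x\le Cd$, and
(\ref{quad}) bounds both $\cL^2$ and $\widetilde\cL^2$ by $Cd$. Otherwise
\[
|\cL-\widetilde\cL|\le\frac dx+\widetilde\Delta\,\frac{x-\widetilde x}{x\widetilde x}
\le\frac{Cd}{x},\qquad \cL+\widetilde\cL\le Cx .
\]
Multiplying proves the first bound. The second follows because total variation
is invariant under scaling.

(c) Suppose $\Delta(tY)=0$ for some $t>0$. Then a sequence of infinitely
divisible characteristic functions converges to $\varphi_{tY}$ almost everywhere.
The corresponding laws converge weakly, so $Y$ is infinitely divisible. Thus,
under the hypothesis, $\Delta(tY)>0$ for all $t>0$. Moreover, $Y$ is nonconstant,
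so (a) gives $0<K(tY)<1$ for small $t>0$.

(d) Put $q=\max_kQ(S_k)$, $x_k=K(a_kS_k)$ and $x=K(Y)=\sum_kx_k$. We may assume
$0<x<1$, since otherwise $\cL(Y)=0$. The functional $\Delta$ is subadditive over
independent summands. Indeed, infinitely divisible laws are closed under
convolution, and $|\prod z_k-\prod z_k'|\le\sum|z_k-z_k'|$ in the unit disc. Also
$\Delta(a_kS_k)\le qx_k/(1-x_k)\le qx_k/(1-x_j)$. Therefore
\[
\cL(Y)\le q\,\frac{1-x}{1-x_j}\le q\{1-(x-x_j)\}=q\{1-K(R)\}. \qquad\qed
\]

\subsection*{A.2\quad Proof of Theorem~\ref{thm.shape}}

By shift invariance we take $\mu=0$. Let $\mathbb P_n$ denote the average over
the clean sample, and $\mathbb P$ the expectation. View $k_y(u)=e^{iuy}$ as an
element of $L^2(\Phi)$, regarded as a real Hilbert space. Then
$\langle k_y,k_{y'}\rangle=e^{-(y-y')^2/2}$. Consider the classes
\[
\cF_1=\{k_{tS_j}\},\qquad \cF_2=\{k_{w^\top X}-k_{tS_j+y}\},\qquad
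\cF_3=\{\|f\|^2:f\in\cF_2\},
\]
where $t,y\in\R$, $j\le p$, and $w$ is $s$-sparse. For $0<\theta\le1$, define
\[
Z(\cF,\theta)=\sup_{f\in\cF}\big\{\|(\mathbb P_n-\mathbb P)f\|
-\theta(\mathbb P_n+\mathbb P)\|f\|^2\big\}_+ .
\]
The use of a quadratic offset for localization follows Liang, Rakhlin and
Sridharan (2015).

\begin{lem}\label{lem.emp}
With an absolute constant $C$, $EZ(\cF_1,\theta)\le CL/(\theta n)$, and
$EZ(\cF_l,\theta)\le CsL/(\theta n)$ for $l=2,3$.
\end{lem}

\begin{proof}
Introduce an independent copy of the sample and apply Jensen's inequality. The
offset is unchanged when an observation is exchanged with its copy. Hence, with
independent random signs $\sigma_i$, and with $f_i$ the value of $f$ at the
$i$-th observation,
\[
EZ(\cF,\theta)\le2E\sup_f\Big\{\Big\|\frac1n\sum_i\sigma_if_i\Big\|
-\theta\,\mathbb P_n\|f\|^2\Big\}_+ .
\]
Fix the sample. The expression in braces depends on $f$ only through the Gram
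matrix $(\langle f_i,f_{i'}\rangle)$. It changes by $O(1/n)$ if every entry changes
by $O(n^{-2})$.

Fix $j$ and a support of size $s$. Every entry is then a Lipschitz function of at
most four numbers $e^{-\ell^2/2}$, where $\ell$ ranges over at most $4n^2$ linear
forms in $(w,t,y)\in\R^{s+2}$. These numbers cross multiples of $n^{-2}$ on at most
$8n^4$ hyperplanes, which create at most $(16n^4+1)^{s+2}$ sign patterns. So, at a
cost $O(1/n)$, we may replace $\cF$ by $M$ of its elements, where
$\log M\le CsL$. For $\cF_1$ only $(t,j)$ varies, and $\log M\le CL$.

In a Hilbert space, $\Pr(\|\sum\sigma_if_i\|\ge x)\le2\exp\{-x^2/(2\sum\|f_i\|^2)\}$
(Pinelis, 1994, Theorem~3.5). Since
$(\theta\,\mathbb P_n\|f\|^2+x)^2\ge4\theta x\,\mathbb P_n\|f\|^2$, the expression in
braces exceeds $x>0$ with probability at most $2e^{-2n\theta x}$. A union bound
and integration finish the proof.
\end{proof}

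Let $Z_1=\sup_{\cF_1}\|(\mathbb P_n-\mathbb P)f\|$. Then
$Z_1\le2\theta+Z(\cF_1,\theta)$, and the choice $\theta=\min(1,\sqrt{L/n})$ gives
$EZ_1\le C\sqrt{L/n}$. Next put $\theta=q_0^2/(16C_1)$, $Z_2=Z(\cF_2,\theta)$ and
$Z_3=Z(\cF_3,1/4)$. Every $h\in\cF_3$ takes values in $[0,2]$, so $h^2\le2h$ and
\begin{equation}\label{ratio}
\mathbb P_nh\le3\,\mathbb Ph+2Z_3 .
\end{equation}

Fix an $s$-sparse $w$, and let $Y=w^\top X=a^\top S$. Take $j$ and $R$ from
Proposition~\ref{prop}(d), and put $\rho=\min\{1,K(R)\}$. By Fubini's theorem
there is $y$ with $E\min\{1,(R-y)^2\}\le V(R)\le\rho$. The function
$f=k_Y-k_{a_jS_j+y}$ then satisfies $\mathbb P\|f\|^2\le2\rho$. By (\ref{ratio}),
$(\mathbb P_n+\mathbb P)\|f\|^2\le8\rho+2Z_3$. Multiplication by $e^{iuy}$ is an
isometry, and the adversary moves an empirical law by at most $2\eps$ in $d$.
Consequently, for all $s$-sparse $w$ simultaneously,
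\begin{equation}\label{local}
d(\widehat P_w,Y)\le2\eps+Z_1+Z_2+2Z_3+8\theta\rho .
\end{equation}
For multiples of the demixing vector in (C), the distance is at most
$2\eps+Z_1$. By Proposition~\ref{prop}(b), the supremum in (\ref{est1}) is
therefore at least $q^2-\vartheta-C_1(2\eps+Z_1)$.

From now on, let $Y,a,j,R,\rho$ be the population quantities at
$w=\widehat w$, and set
\[
Z=\vartheta+1/n+C_1(4\eps+2Z_1+Z_2+2Z_3).
\]
Since $8C_1\theta\le q^2/2$, (\ref{local}) and Proposition~\ref{prop}(b),(d) give
\[
q^2-Z\le\cL(Y)^2+q^2\rho/2\le q^2-q^2\rho/2 .
\]
Thus $\rho\le2Z/q_0^2$ and $\cL(Y)^2\ge q^2-2Z$.

Suppose $Z\le z_0$, for a small $z_0>0$ depending on $q_0$ and $v_0$. Then
$\cL(Y)\ge q_0/2$ and $\rho<\min\{v_0,q_0/(4C_1)\}$. Proposition~\ref{prop}(a)
gives $q_0/(2C_1)\le K(Y)<1$. Hence $K(a_jS_j)\ge q_0/(4C_1)$ and
$V(a_jS_j)\ge q_0/(800C_1)$. As $V(tS_j)$ is nondecreasing in $|t|$, condition (D)
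implies $|a_j|>t_0$. Moreover,
\[
v_0\sum_{k\ne j}\min(1,a_k^2)\le\sum_{k\ne j}V(a_kS_k)\le K(R)=\rho<v_0 .
\]
So $\sum_{k\ne j}a_k^2\le\rho/v_0$, and $\pi(a)\le\rho/(v_0t_0^2)\le CZ$. If
$Z>z_0$, then $\pi(a)\le Z/z_0$. Taking expectations and using
Lemma~\ref{lem.emp} proves the first assertion.

Finally, let $P$ not be infinitely divisible. Then $Q(P)>0$ and $V(P)>0$. The
functional $V$ is $2$-Lipschitz in total variation, and $V(tS_0)\to0$ as $t\to0$
for $S_0\sim P$. By Proposition~\ref{prop}(b), for all sufficiently small $\eta$,
conditions (C) and (D) hold on $\mathcal M(P,\eta)$ with $\vartheta=4C_1\eta$ and
with constants depending only on $P$. For larger $\eta$ the bound is trivial. \qed

\subsection*{A.3\quad Proof of Theorem~\ref{thm.small}}

An infinitely divisible law with sub-Gaussian tails is Gaussian (Sato, 1999,
Theorem~26.1). So Theorem~\ref{thm.shape} gives the result when $p>c_0n/2$. The
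result is trivial when $sL>c_0n/2$ or $\eps>c_0$. We therefore assume
$p+sL\le c_0n$ and $\eps\le c_0$. The constants $r_0,\tau,c_0$ are chosen small,
in this order.

Put $\bar S=(1,S^\top)^\top$ and $Y_\theta=w_0+w^\top X$. Call $S_*$ a
\textit{target} if it is one of the variables $\pm S_j$ and has law $P$. There are
at most $2p$ targets. We shall use the fact that $b^\top\bar S$ has sub-Gaussian
norm at most $C\|b\|$, uniformly in $p$.

\medskip\noindent\textit{Step 1: screening.}
We claim that for each $r_0>0$ there is $\tau>0$, not depending on $p$, with the
following property. If $b^\top\bar S$ is within Kolmogorov distance $2\tau$ of $P$,
then $\|b^\top\bar S-S_*\|_2\le r_0$ for some target $S_*$.

To see this, take a sequence of variables $b_0+\sum_kb_kS_k$ converging weakly to
$P$, with $p$ allowed to vary. The Paley--Zygmund inequality shows that $\|b\|$
is bounded, so all cumulants converge. By (A), $P$ has a nonzero cumulant of some
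order $l\ge3$. Hence $b_0\to0$, $\sum_{k\ge1}b_k^2\to1$ and $\sum_{k\ge1}b_k^l\to1$.
This forces $\max_{k\ge1}|b_k|\to1$. Along a subsequence, the largest coefficient
has a fixed sign, and the corresponding $\pm S_j$ must have law $P$. The claim
follows.

By the Vapnik--Chervonenkis inequality, with probability at least $1-1/n$ the
observed frequencies of all halfspaces are within
$C\sqrt{(p+L)/n}+\eps\le\tau/2$ of their probabilities. On this event, a $\theta$
for which $Y_\theta$ equals the sparsely demixable source is kept. Every kept
$\theta$ satisfies $Y_\theta=S_*+R$ for some target, with $r:=\|R\|_2\le r_0$. For
$r_0\le1/2$ this implies $\pi(A^\top w)\le4r^2$.

\medskip\noindent\textit{Step 2: the population moment.}
Let $g_\theta$ be the vector obtained by stacking $\psi(Y_\theta)\bar S$ and
$\chi(Y_\theta)$. Define $g_*$ likewise with $S_*$ in place of $Y_\theta$. Then
$Eg_*=0$. Write $R=b_0+b_jS_*+\sum_{k\ne j}b_kS_k$, and expand $m=Eg_\theta$ to first
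order in $R$. The remainder has norm at most $Cr^2$.

In the linear term, the coordinate belonging to $S_k$, $k\ne j$, is
$E\{\psi'(S_*)RS_k\}=b_k$. The last two coordinates are
$b_0E\chi'(S_*)+b_jE\{S_*\chi'(S_*)\}$. By the choice of $\chi$, for small $r_0$,
\begin{equation}\label{ident}
cr\le\|m\|\le Cr .
\end{equation}

\medskip\noindent\textit{Step 3: reduction to clean subsamples.}
Some set of size $n-n_\eps$ is entirely clean, and every set of this size contains
$n-2n_\eps$ clean indices. So $\widehat T(\theta)$ lies between the minimum and the
maximum of the statistics computed from the clean sample after deleting a set
$\cT$ of $2n_\eps$ indices. There are at most $e^{Cn\lambda}$ such sets.

When the second moment matrices are nonsingular, these statistics can be
computed with $\bar S$ in place of $\bar x$. They take the form
\[
T=(m_1-\zeta_1)^\top H_\cT(m_2-\zeta_2).
\]
Here $m_l$ is the average of $g_\theta$ over $I_l$, and $\zeta_l$ is the
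contribution of $\cT\cap I_l$ to that average. The matrix $H_\cT$ is the weight
matrix after deletion, and $H$ will denote the one without deletion. Write
$m_l=\xi_l+D_l$, where $\xi_l$ is the average of $g_*$ over $I_l$.

\medskip\noindent\textit{Step 4: concentration.}
Let $\alpha^2=(p+L)/n$ and $\omega=\lambda+\sqrt{\eps sL/n}$. For each target, fix
a $1/n$-net, in the norm $\|Y_\theta\|_2$, of the sparse $\theta$ with $r\le r_0$.
The nets have at most $e^{CsL}$ points in total.

For a unit vector $v$, the variables $v^\top g_*$ and $v^\top g_\theta$ have
sub-Gaussian norm at most $C$, and $v^\top(g_\theta-g_*)$ has sub-exponential norm
at most $Cr$. We apply Hoeffding's and Bernstein's inequalities, using nets of
size $e^{Ck}$ for norms in $k$-dimensional spaces (Vershynin, 2018, Chapters 2
and~4). With probability at least $1-C/n$, the following bounds hold for all
targets, net points and sets $\cT$.
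\begin{enumerate}
\item[(1)] The second moment matrices of $\bar S$ over $I_0,I_1,I_2$ are within
$C\alpha$ of the identity. The contribution of $\cT$ to them has norm at most
$C(\alpha^2+\lambda)$. Hence $H$ is within $C\alpha$ of the identity, and
$H_\cT-H$ has norm at most $C(\alpha^2+\lambda)$ and rank at most $2n_\eps$.
\item[(2)] $\|\xi_l\|\le C\alpha$ and $\|D_l-m\|\le Cr\sqrt{(p+sL)/n}$.
\item[(3)] $|\xi_1^\top H\xi_2|\le C\alpha\sqrt{L/n}$. Here we condition on
$I_0$ and $I_2$, and the union bound runs over the targets only.
\item[(4)] $|\xi_1^\top HD_2|+|D_1^\top H\xi_2|\le Cr\sqrt{sL/n}$. Here we condition
on the two parts not used in $\xi_l$, and the union bound runs over the nets.
\item[(5)] $\|\Pi_\cT\xi_l\|\le C\sqrt{\lambda+L/n}$, where $\Pi_\cT$ is the projection
onto the range of $H_\cT-H$. For fixed $\cT$, this projection depends only on the
observations in $I_0$.
\item[(6)] $\|\zeta_l\|\le C(\omega+\alpha)$. Also $|v^\top\zeta_l|\le C\omega\|v\|$
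for $l=1$, $v=H_\cT(m_2-\zeta_2)$, and for $l=2$, $v=H_\cT m_1$.
\end{enumerate}
For (6), note that each of these $v$ is independent of the observations in $I_l$.
For any such vector, $|v^\top\zeta_l|\le C\|v\|(\eps+\sqrt{\eps x/n})$ with
probability at least $1-2e^{-x}$. Take $x=C(n\lambda+sL)$, and add $Cp$ to $x$ for
the bound on the norm.

By (\ref{ident}), (1) and (2), we have $cr^2\le D_1^\top HD_2\le Cr^2$. By (1), (2)
and (5),
\[
|m_1^\top(H_\cT-H)m_2|\le C(\alpha^2+\lambda)(\lambda+L/n+r^2).
\]
By (2) and (6), the terms of $T$ containing $\zeta_1$ or $\zeta_2$ are bounded in
absolute value by $C\omega(r+\alpha+\omega)$. Add (3) and (4), and use
$\omega\alpha\le C\lambda\alpha+sL/n$. Absorbing small multiples of $r^2$, we obtain
\begin{equation}\label{sandwich}
cr^2-C\delta_n\le T\le Cr^2+C\delta_n,\qquad
\delta_n=\frac{sL}n+\alpha\Big(\sqrt{\frac Ln}+\lambda\Big)+\lambda^2 .
\end{equation}
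By (1) and the Cauchy--Schwarz inequality, $T$ is $C$-Lipschitz in $\theta$ for the
norm $\|Y_\theta\|_2$. So (\ref{sandwich}) extends from the nets to all sparse
$\theta$ with $r\le r_0$. By Step~3 it also holds for $\widehat T$.

Some kept $\theta$ has $r=0$. Therefore $\widehat T(\widehat\theta)\le C\delta_n$, and
$r^2\le C\delta_n$ at $\widehat\theta$. Since $\alpha\le\kappa+\sqrt{L/n}$ and the
exceptional probability is $O(1/n)$, the theorem follows. \qed

\subsection*{A.4\quad Proof of Theorem~\ref{thm.lower}}

\noindent\textit{The prior.}
Split $S$ into blocks $S^{(1)}$ and $S^{(2)}$ of sizes $N=\lfloor p/2\rfloor$ and
$k=p-N$. Put $h=p/(n+p)$, so that $\kappa^2/2\le h\le\kappa^2$, and let
$0<\delta^2\le h$. Draw the following independently:
\begin{itemize}\itemsep=0pt
\item a pair $(J,\beta)$, where $J\le N$ and $\beta\in\R^N$ is $(s-1)$-sparse with
$\beta_J=0$ and $\|\beta\|\le1$;
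\item an $N\times k$ matrix $\Theta^0$ with independent $N(0,\delta^2/k)$ entries;
\item a $k\times N$ matrix $\Gamma$ with independent $N(0,1/(n+p))$ entries.
\end{itemize}
Let $\Theta$ be $\Theta^0$ with row $J$ set to zero, and let $B=I+e_J\beta^\top$.
The model is
\begin{equation}\label{shear}
Y=S^{(1)}+\Theta S^{(2)},\qquad X^{(1)}=BY,\qquad X^{(2)}=S^{(2)}+\Gamma X^{(1)} .
\end{equation}
Its mixing matrix has determinant one. Since
$S^{(1)}_J=X^{(1)}_J-\beta^\top X^{(1)}$, it belongs to $\mathcal M(P,0)$. For an
estimator $\widehat w=(u,v)$, the coefficient vector is
\begin{equation}\label{coef}
a=(y,\ v+\Theta^\top y),\qquad y=B^\top z,\qquad z=u+\Gamma^\top v .
\end{equation}

Bold letters denote data matrices with $n$ columns. By (B),
$\bm S=\bm U+\sigma\bm G$. By the standard bound on the norm of a sub-Gaussian
matrix, the event
\[
\mathcal E=\{\|\Theta^0\|\le C_2,\ \|\Gamma\|\le C_2,\ \|\bm S\|\le C\sqrt{n+p}\}
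\]
has probability at least $0.99$, with $C_2$ absolute. On $\mathcal E$ the condition
number of $A$ is bounded by an absolute constant. We count only losses incurred
on $\mathcal E$, which accounts for the last sentence of the theorem.

\begin{lem}\label{lem.shear}
Generate the data by (\ref{shear}) with $\Theta^\sharp$ in place of $\Theta$, where
$\Theta^\sharp=\Theta$ or $\Theta^\sharp=\Theta^0$. In both cases define $a$ by
(\ref{coef}). With probability at least $0.97$, $\mathcal E$ occurs and either
$\pi(a)\ge c\delta^2$, or
\[
|y_J|>\max_{l\ne J}|y_l|\quad\text{and}\quad
\pi(a)\ge\min\{1,\|z_{-J}/z_J+\beta_{-J}\|^2\}.
\]
The subscript $-J$ means that coordinate $J$ is omitted.
\end{lem}

\begin{proof}
We condition on any randomization of the estimator, and may assume
$\widehat w\ne0$. We use one fact twice. A Gaussian vector in $\R^l$ with arbitrary
mean and covariance at least $xI$ has squared norm at least $cxl$ with
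probability at least $0.99$. This follows by multiplying the maximum of its
density by the volume of a ball.

First condition on the data and on $(\bm U,\Theta^\sharp,J,\beta)$. The sources are
\[
\bm S^{(2)}=\bm X^{(2)}-\Gamma\bm X^{(1)},\qquad
\bm S^{(1)}=B^{-1}\bm X^{(1)}-\Theta^\sharp\bm S^{(2)},
\]
which are affine in $\Gamma$. The Jacobian is one, so the likelihood is
proportional to $\exp\{-\|\bm S-\bm U\|_F^2/(2\sigma^2)\}$. Thus $\Gamma$ has a
Gaussian posterior, whose precision has norm at most
\[
n+p+(1+\|\Theta^\sharp\|^2)\|\bm X^{(1)}\|^2/\sigma^2 .
\]
This number is determined by the conditioning, and on $\mathcal E$ it is at most
$C(n+p)$. So, outside a subset of $\mathcal E$ of probability at most $0.01$,
\begin{equation}\label{post1}
\|z\|^2\ge ch\|v\|^2 .
\end{equation}

Next condition instead on the data and on $(\bm U,\Gamma,J,\beta)$. This determines
$\bm S^{(2)}$, $\bm Y$ and $y$. The rows $l\ne J$ of $\Theta$ have independent
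Gaussian posteriors with precision
$(k/\delta^2)I+\bm S^{(2)}\bm S^{(2)\top}/\sigma^2$. Since $\delta^2\le h$, this
matrix has norm at most $Ck/\delta^2$ on $\mathcal E$. So, outside another subset
of $\mathcal E$ of probability at most $0.01$,
\begin{equation}\label{post2}
\|v+\Theta^\top y\|^2\ge c\delta^2\|y_{-J}\|^2 .
\end{equation}

Suppose $\mathcal E$, (\ref{post1}) and (\ref{post2}) hold. As $\|y\|\ge\|z\|/2$,
(\ref{post1}) implies $y\ne0$ and $\|v+\Theta^\top y\|^2\le C\|y\|^2/h$. If a largest
entry of $a$ in absolute value lies in the second block, this gives
$\pi(a)\ge ch\ge c\delta^2$. If it is some $y_l$ with $l\ne J$, then (\ref{post2})
gives $\pi(a)\ge c\delta^2$. Otherwise $y_J=z_J$ is the unique largest entry, and
$y_{-J}=z_{-J}+z_J\beta_{-J}$ gives the second alternative.
\end{proof}

Note that $z$ is computed from $(\bm X^{(1)},\bm S^{(2)},\Gamma)$. We now make three
choices of prior.

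\medskip\noindent\textit{The term $\kappa\sqrt{\log p/n}$.}
Take $J$ uniform, $\beta=0$ and $\Theta^\sharp=\Theta$. Given
$(\bm U,\bm S^{(2)},\Gamma,J)$, the rows of $(\bm Y-\bm U^{(1)})/\sigma$ are
independent. Row $J$ has law $\nu_0=N(0,I_n)$. The others have law
$\nu_1=N(0,I_n+D)$, where $D=\delta^2\bm S^{(2)\top}\bm S^{(2)}/(k\sigma^2)$. Since $D$
is positive semidefinite,
\begin{equation}\label{kl}
\max\{\KL(\nu_0\|\nu_1),\KL(\nu_1\|\nu_0)\}\le\tfrac14\|D\|_F^2,\qquad
E\|D\|_F^2\le C\delta^4\Big(n+\frac{n^2}k\Big)\le\frac{C\delta^4n}{h}.
\end{equation}
Compare with the law under which all rows follow $\nu_1$. This shows that the
mutual information between $J$ and $z$ is at most $C\delta^4n/h$. Choose
$\delta^2=\min\{h,c\sqrt{h\log p/n}\}$. By Fano's inequality, $z_J$ is the unique
largest entry of $z$ in absolute value with probability at most $1/2$.
Lemma~\ref{lem.shear} gives
\[
\cR(0,0)\ge c\delta^2\ge c\min\{1,\kappa\sqrt{\log p/n}\}.
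\]

\medskip\noindent\textit{The term $\kappa\eps$.}
Let $\eps>0$. Keep the same prior, with $\delta^2=c\eps\sqrt h$. This is at most
$h$ because $\eps\le\kappa$. We use the inequality of Marton (1986): a product law
$\nu_0$ on $\R^n$ and any law $\nu_1$ can be coupled so that the expected number of
unequal coordinates is at most $\{n\,\KL(\nu_1\|\nu_0)/2\}^{1/2}$. By (\ref{kl}),
the overall expected number is at most $Cn\delta^2/\sqrt h\le\eps n/10$.

The adversary draws $\bm U$ from its conditional law given $\bm S$. Using the
coupling, it replaces row $J$ of $(\bm Y-\bm U^{(1)})/\sigma$ by a vector with law
$\nu_1$. It then recomputes the affected observations from the last two equations
of (\ref{shear}), provided that there are at most $\eps n$ of them.

With probability at least $0.9$, the observed data therefore coincide with data
generated with $\Theta^\sharp=\Theta^0$. For the latter data, $z$ is independent of
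$J$. Lemma~\ref{lem.shear} gives
\[
\cR(0,\eps)\ge c\delta^2(0.97-0.1-1/N)\ge c\kappa\eps .
\]

\medskip\noindent\textit{The term $s\log p/n$.}
For $s=1$, this term truncated at one is dominated by the first bound. Let
$s\ge2$, $J=1$, $\delta^2=h$, $\Theta^\sharp=\Theta$, and
$r^2=\min(1,cs\log p/n)$. We use the sparse Varshamov--Gilbert lemma (Massart,
2007, Lemma~4.10). As $s\le\sqrt p$ and $p\ge p_0$, it provides $M\ge16$ admissible
vectors $\beta$ of norm $r$, with mutual squared distances at least $r^2/2$ and
$\log M\ge cs\log p$. Draw $\beta$ uniformly from them.

Given $\bm U$ and the other rows, $\beta$ only shifts the Gaussian first row of
$\bm X^{(1)}$. The mutual information between $\beta$ and $z$ is thus at most
\[
\frac{nE(\beta^\top Y)^2}{2\sigma^2}=\frac{n(1+\delta^2)r^2}{2\sigma^2}.
\]
By Fano's inequality, every estimator of $\beta$ based on $z$ has squared error at
least $r^2/8$ with probability at least $1/2$. Apply this to $-z_{-1}/z_1$.
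Lemma~\ref{lem.shear} gives $\cR(0,0)\ge c\min(h,r^2)$, which is at least
$c\min(1,s\log p/n)$ because $s\log p\le p$. The three bounds together prove the
theorem. \qed

\subsection*{A.5\quad Proof of Theorem~\ref{thm.nbhd}}

We first show that any $N>n$ channels can be used to hide all the others.

\begin{lem}\label{lem.hide}
Let $n<N<p$, and let $J$ be uniform on a finite set. For each $J$, let $B_J$ be an
$N\times p$ matrix of rank $N$, one of whose rows is a coordinate vector. Given
$J$, let the sources be independent, with densities and with laws within total
variation $\eta$ of $P$. Then
\[
\cR(\eta,0)\ge\inf_zE\,\pi(B_J^\top z),
\]
where $z\ne0$ is computed from $\bm Y=B_J\bm S$ and independent randomness.
\end{lem}

\begin{proof}
Choose rows $F_J$ that complete $B_J$ to a nonsingular matrix. Almost surely
$\bm Y$ has rank $n$, so $\bm Y^+\bm Y=I_n$. Let $\Gamma$ be an independent
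$(p-N)\times N$ standard Gaussian matrix. For $t>0$, put
\[
\Gamma_t=\Gamma-tF_J\bm S\bm Y^+,\qquad
A_t=\begin{pmatrix}B_J\\ \Gamma_tB_J+tF_J\end{pmatrix},\qquad\text{so that}\quad
A_t\bm S=\begin{pmatrix}\bm Y\\ \Gamma\bm Y\end{pmatrix}.
\]
The matrix $A_t$ is nonsingular, and its inverse has a $1$-sparse row. As
$t\to0$, the law of $(J,\bm S,\Gamma_t)$ converges in total variation to that of
$(J,\bm S,\Gamma)$. Under the limiting law, the mixing matrix is independent of the
sample given $J$, so it defines a prior on $\mathcal M(P,\eta)$. Hence the maximal
risk of any estimator $\widehat w$ is at least
$\limsup_{t\to0}E\pi(A_t^\top\widehat w)$.

The data do not depend on $t$, so neither does $\widehat w=(u,v)$, which we may
take to be nonzero. Thus $A_t^\top\widehat w\to B_J^\top z$ with $z=u+\Gamma^\top v$.
If $v=0$, then $z=u\ne0$. If $v\ne0$, then given the data, the component of
$\Gamma^\top v$ orthogonal to the columns of $\bm Y$ is a nondegenerate Gaussian
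vector of dimension $N-n$. So $z\ne0$ almost surely. Since $\pi$ is continuous away
from $0$, bounded convergence completes the proof.
\end{proof}

(i) By (B), the density of $P$ has an integrable second derivative. Let
$S_0,S_0'$ be independent with law $P$. As $ES_0'=0$, Taylor's formula gives
$\TV(S_0+\delta S_0',S_0)\le C\delta^2$. Take $\delta^2=c\eta\le1$, so that this is
at most $\eta$.

Let $N=n+1$, and let $J$ be uniform on $\{1,\dots,N\}$. Channel $J$ is a single
source with the law of $S_0+\delta S_0'$. Every other channel is
$S_l+\delta S_l'$, formed from its own pair of sources with law $P$. Unused sources
have law $P$. Then $\bm Y$, and hence $z$, is independent of $J$. Unless $|z_J|$
is the unique maximum of the $|z_l|$, we have $\pi(B_J^\top z)\ge\delta^2$.
Lemma~\ref{lem.hide} gives $\cR(\eta,0)\ge\delta^2/2$.

(ii) We construct a law near $P$ whose rescaled $m$-fold convolution is again
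near $P$. This is a total variation form of the classical fact that infinitely
divisible laws have domains of partial attraction (Feller, 1971,
Section~XVII.9).

Let $\Lambda$ be a L\'evy process with $\Lambda_1\sim P$. For $h,t>0$ and $m\ge2$, put
$\tau=(1+h)/(m\eta)$ and $W=S_0+\iota\Lambda_\tau/t$. Here $S_0\sim P$, $\iota$ is
Bernoulli$(\eta)$, and $S_0,\iota,\Lambda$ are independent. Then $W$ has a density,
and $\TV(W,S_0)\le\eta$. For independent copies of $W$,
\[
t(W_1+\dots+W_m)\ \overset{d}{=}\ \Lambda_{\tau\nu}+t(S_{0,1}+\dots+S_{0,m}),\qquad
\nu\sim{\rm Bin}(m,\eta).
\]
Choose $h$ small, then $m$ large, then $t$ small. With probability arbitrarily
close to one, $\tau\nu\in[1,1+2h]$. Given such a value of $\nu$, the right side is
$\Lambda_1$ plus an independent term that is arbitrarily small in probability.
Translation is continuous in $L^1$, so we can fix $h,m,t$ for which the law
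$\widetilde P$ of this sum is within total variation $\eta$ of $P$.

Let $M=\lfloor(p-2n)/m\rfloor$. We may assume $M\ge1$, as the assertion is
otherwise trivial. Use $N=M+n$ channels built from disjoint sets of sources, and
let $J$ be uniform on $\{1,\dots,M\}$. Channel $J$ is a single source with law
$\widetilde P$. Every other channel $l\le M$ is $t$ times a sum of $m$ sources
distributed as $W$. Each of the last $n$ channels is a sum of two sources with
law $P$. Again $z$ is independent of $J$.

Every nonzero coefficient of $B_J^\top z$ other than $z_J$ occurs at least twice.
So $\pi(B_J^\top z)<1$ requires
\[
mt^2\sum_{l\le M,\ l\ne J}z_l^2<z_J^2 .
\]
For a given $z$, at most $1+1/(mt^2)$ indices $J$ satisfy this inequality.
Lemma~\ref{lem.hide} gives $\cR(\eta,0)\ge1-\{1+1/(mt^2)\}/M$. \qed

\begin{center}\textbf{\Large References}\end{center}
\begin{description}\itemsep=0pt
\item Abrahamsen, N. and Rigollet, P. (2018). Sparse Gaussian ICA.
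arXiv:1804.00408.
\item Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed
independent component analysis. arXiv:1509.00727.
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component
analysis: statistical optimality and computational tractability.
arXiv:2303.18156.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
{\it Biometrika}, 85, 549--559.
\item Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high
dimensions. {\it Proceedings of the National Academy of Sciences}, 115,
9151--9156.
\item Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023).
The full landscape of robust mean testing: sharp separations between oblivious
and adaptive contamination. {\it Proceedings of FOCS 2023}.
\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2012).
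Robust independent component analysis via minimum divergence estimation.
arXiv:1210.5578.
\item Donoho, D. (1981). On minimum entropy deconvolution. In {\it Applied Time
Series Analysis II}, 565--608. Academic Press.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. Wiley.
\item Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom
is infinitely divisible. {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 36,
103--109.
\item Heinonen, L. and Virta, J. (2025). A method for sparse and robust
independent component analysis. arXiv:2502.04046.
\item Huber, P. J. (1985). Projection pursuit. {\it Annals of Statistics}, 13,
435--475.
\item Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection
boundary in sparse regression. {\it Electronic Journal of Statistics}, 4,
1476--1526.
\item Jia, H., Kothari, P. K. and Vempala, S. S. (2023). Beyond moments: robustly
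learning affine transformations with asymptotically optimal error.
arXiv:2302.12289.
\item Le Cam, L. (1965). On the distribution of sums of independent random
variables. In {\it Bernoulli, Bayes, Laplace}, 179--202. Springer.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss:
localization through offset Rademacher complexity. {\it Proceedings of COLT 2015}.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. {\it IEEE
Transactions on Information Theory}, 32, 445--446.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}.
Springer.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in
Banach spaces. {\it Annals of Probability}, 22, 1679--1706.
\item Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible
Distributions}. Cambridge University Press.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge
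University Press.
\item Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under
non-Gaussianity. {\it Biometrika}, 107, 41--59.
\end{description}

\end{document}
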